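\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\title{\bf Removing the frailty induced by an instrumental variable in the Cox model: hazard ratios from selected risk sets and a sharp threshold for root-$n$ estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instrumenting a treatment in the Cox model leaves behind an individual frailty, which is usually handled by postulating its distribution. We show that it can be removed exactly. For a binary treatment chosen by threshold crossing, a continuous instrument identifies the hazard ratio conditional on the unmeasured confounder as a function of time. No model is needed for the confounder's distribution, for the time course of the effect, or for censoring, which may depend on both treatment and confounder. Delayed entry of the same kind is also allowed. The first-stage noise may have an unknown law if the instrument has large support. If the noise is normal, any interval of instrument values suffices, and there is a sharp threshold: root-$n$ estimation is possible if and only if the range of the instrument on the probit scale exceeds the standard deviation of the induced log-frailty. Above the threshold we give an asymptotically normal estimator. Strictly below it, the optimal rate is $n^{-1/2}\exp(b_n\log n/\log\log n)$, with $b_n$ bounded away from zero and infinity.\\
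\noindent{\it Keywords:} Collider bias; Dependent censoring; Individual frailty; Left truncation; Time-varying effect.
\end{abstract}

A hazard ratio from the Cox model \cite{cox} compares the subjects who are still under observation at a given time. In an observational study, unmeasured prognostic factors have filtered these subjects three times: when the treatment was chosen, when the frailest died, and when some failed to enter the cohort or left it. An instrumental variable (IV) is designed for the first filter. The other two make the instrument dependent on the confounder within each risk set, and they operate even in a randomized trial. For this reason a hazard ratio that fades during follow-up cannot be read as an effect that wanes \cite{hernan,aalen}. Indeed, a trial alone does not identify the time course of the effect conditional on frailty \cite{post,liu}.

Mart\'inez-Camblor, MacKenzie, Staiger, Goodney and O'Malley \cite{source} located the difficulty for two-stage residual inclusion. The first-stage residual equals the confounder plus noise, so adjusting for it turns the noise into an individual frailty. They proposed fitting this frailty with a parametric law. Their theorem concerns a continuous exposure, a constant effect and normal noise; binary treatments are studied by simulation. They also suggest that an IV should help when the confounder drives censoring. This raises the question of whether one instrument can undo all three filters, and of how strong it must be to do so.

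Earlier work answers parts of this question. Extensions of \cite{source} treat non-proportional hazards \cite{nonph} and probit selection \cite{orihara}, still with a parametric frailty. Nonparametric frailty models are identified from exogenous covariates \cite{er}, including some with time-varying coefficients \cite{mccall}, and IV arguments can exploit the absence of selection at time zero \cite{avdb}. Other IV estimators target complier or marginal hazard ratios under conditionally independent censoring \cite{kianian,wang,tbv}. Dependent censoring has been handled through a normal or copula model, with an instrument \cite{cbv1,cbv2} or with an excluded covariate \cite{tedesco}. Survivor bias in Mendelian randomization has been studied under additive hazards \cite{vdm}.

Our starting point is that the first-stage noise is independent of the confounder, and hence of everything that filters a risk set. In every risk set, therefore, the instrument reveals the law of the confounder $U$ blurred by the same noise. Failing multiplies that law by $e^{\gamma u}$, which translates its Laplace transform. Comparing two risk sets cancels the noise and leaves two observable curves, one for those at risk and one for those who fail. On the log scale these curves are translates of each other, and the vertical offset is the log hazard ratio.

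Several ingredients are borrowed. Differentiating in the instrument and weighting by its density come from local IV and special regressor methods \cite{hv,lewbel}. The exponential tilting identities are those behind corrected and conditional scores for measurement error \cite{sc,nakamura,hw,td}, where the error is characterized by a known variance or by repeated measurements. Identification without such information goes back to Reiers{\o}l \cite{reiersol}.

The contributions of this paper are (i) an explicit formula for the time-varying conditional hazard ratio under unmodelled selection, (ii) an asymptotically normal estimator that uses no frailty distribution, and (iii) the exact range of the instrument needed for the root-$n$ rate, together with the optimal rate below that range, up to a constant in the exponent. Section 1 gives the models. Sections 2, 3 and 4 prove (i), (ii) and (iii). Section 5 discusses the limitations.

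\section{Notation and models}

Let $W$ be a scalar instrument, $Z\in\R^p$ a bounded vector of measured covariates, $U$ an unmeasured confounder and $\epsilon$ a noise term with law $F$. The treatment is
\begin{equation}\label{first}
X=\one\{g(W)\ge\zeta\},\qquad \zeta=U+\epsilon .
\end{equation}
Under treatment $x\in\{0,1\}$, a subject would enter the study at $L_x\in[0,\infty]$, fail at $T_x$ and be censored at $C_x$. Given $(Z,U)$, the hazard of $T_x$ is
\begin{equation}\label{cox}
\lambda_x(t)\exp\{\gamma U+\eta^\top Z\}.
\end{equation}
The functions $\lambda_0,\lambda_1$ are continuous and positive on $(0,\tau]$, with finite integrals $\Lambda_0,\Lambda_1$. The target is
\[
\beta(t)=\log\{\lambda_1(t)/\lambda_0(t)\}.
\]
Put $Y_x(t)=\one\{L_x<t\le T_x\wedge C_x\}$ and $N_x(t)=\one\{L_x<T_x\le t\wedge C_x\}$. The data are $n$ independent copies of $(W,Z,X,Y,N)$ on $[0,\tau]$, where $Y=Y_X$ and $N=N_X$. Subjects who never enter contribute nothing to any formula below and need not be seen. For $x=0,1$ we assume:
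\begin{enumerate}
\item[$H_1$.] Given $Z$, $W$ is independent of $(U,\epsilon,L_x,T_x,C_x)$ and has a known density $f(w|Z)$. This density vanishes outside an open interval $\I$ and is bounded away from zero on compact subsets of $\I$, uniformly in $Z$.
\item[$H_2$.] $\epsilon$ is independent of $(Z,U,L_x,T_x,C_x)$.
\item[$H_3$.] $T_x$ is independent of $(L_x,C_x)$ given $(Z,U)$.
\end{enumerate}
The law $G(du|z)$ of $U$ is unknown. So is the probability of being under observation, $\pi_x(t,u,z)=\PP(L_x<t\le C_x\mid U=u,Z=z)$. We consider three settings for the first stage.
\begin{enumerate}
\item[(U)] {\it Unknown noise.} Here $g(w)=w$, $F$ is unknown, $U$ and $\epsilon$ have finite moment generating functions on $\R$, and $\I$ contains the support of $\zeta$.
\item[(N)] {\it Normal noise.} Here $g(w)=w$, $\epsilon\sim N(0,\sigma^2)$ with $\sigma>0$ unknown, and $\I$ is arbitrary.
\item[(G)] {\it Unknown first-stage function.} The noise is as in (N), and $g$ is an unknown increasing diffeomorphism of $\I$ onto $\R$.
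\end{enumerate}

The binary-treatment model of \cite{source} has the form
\[
X=\one\{\alpha_0+\alpha_WW+\alpha_Z^\top Z+\alpha_UU^\circ+\epsilon^\circ\ge0\},
\]
with a term $\beta_UU^\circ$ in the log hazard. If $\alpha_W>0$ and $\alpha_U\ne0$, it reduces to (\ref{first})--(\ref{cox}) with
\begin{equation}\label{repar}
U=-\frac{\alpha_0+\alpha_Z^\top Z+\alpha_UU^\circ}{\alpha_W},\qquad \epsilon=-\frac{\epsilon^\circ}{\alpha_W},\qquad \gamma=-\frac{\beta_U\alpha_W}{\alpha_U},
\end{equation}
and $\beta(t)$ is unchanged. Distinct but correlated, jointly normal latent variables in the two equations are also covered. The part of the first-stage variable that is independent of the outcome variable joins $\epsilon$, provided it satisfies $H_2$.

The confounder's sub-distribution among those who would be at risk is
\begin{equation}\label{m}
m_{x,t}(du|z)=\pi_x(t,u,z)\exp\{-\Lambda_x(t)e^{\gamma u+\eta^\top z}\}\,G(du|z).
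\end{equation}
By $H_3$,
\begin{equation}\label{rate}
\E\{dN_x(t);U\in du\mid Z=z\}=\lambda_x(t)\,e^{\gamma u+\eta^\top z}\,m_{x,t}(du|z)\,dt .
\end{equation}
We write $\varphi_\sigma$ and $\Phi_\sigma$ for the $N(0,\sigma^2)$ density and distribution function, and $M(y)=\E e^{y\epsilon}$. The letters $b$ and $B$ denote positive constants that may change from line to line.

\section{Identification}

Fix $Z=z$ and drop it from the notation. A {\it risk set} is a pair $s=(x,t)$ with $m_s\neq0$, and $\lambda_s=\lambda_x(t)$. By $H_1$ and $H_2$,
\begin{align*}
\PP\{X=1,Y(t)=1\mid W=w\}&=(m_{1,t}*F)\bigl((-\infty,g(w)]\bigr),\\
\PP\{X=0,Y(t)=1\mid W=w\}&=(m_{0,t}*F)\bigl((g(w),\infty)\bigr).
\end{align*}
The absolute increments in $w$ of these functions define an observable measure on $\I$ for each $s$. Applying the same operation to the left time derivative of $\E\{\one(X=x)N(t)\mid W=w\}$ gives a second measure. By (\ref{rate}), it has the same form with $m_s$ replaced by $\lambda_se^{\eta^\top z}e^{\gamma u}m_s$.

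In setting (U), let $P_s(y)$ and $Q_s(y)$ be the integrals of $e^{yw}$ against these two measures. In settings (N) and (G), let them be the densities of the two measures. In (N) the densities are entire functions, so their values on $\I$ determine them on $\R$, and we use these extensions. If only entrants are sampled, $P_s$ and $Q_s$ are known up to a factor common to all $s$, which cancels below.

\medskip\noindent{\bf Theorem 1.} {\it Assume $H_1$--$H_3$ and one of {\rm(U), (N), (G)}. For any risk sets $s,s'$,
\begin{equation}\label{formula}
\frac{\lambda_s}{\lambda_{s'}}=\frac{\sup_y Q_s(y)/Q_{s'}(y)}{\sup_y P_s(y)/P_{s'}(y)}
\end{equation}
whenever the denominator is finite. If $(0,t)$ and $(1,t)$ are risk sets, $\beta(t)$ is identified in each of the following cases.
\begin{enumerate}
\item[\rm(i)] There is no delayed entry and $C_0,C_1>0$ almost surely. Censoring is otherwise arbitrary.
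\item[\rm(ii)] Entry and censoring satisfy $b\,\pi_0(t,u)\le\pi_1(t,u)\le B\,\pi_0(t,u)$ for all $u$. In this case only the data at time $t$ are used.
\end{enumerate}}

\noindent{\it Proof.} In (U), put $m_s^*=m_s$, $h(y)=y$ and $v(y)=M(y)$. In (N) and (G), put $m_s^*(du)=e^{-u^2/2\sigma^2}m_s(du)$, $h(y)=g(y)/\sigma^2$ and $v(y)=g'(y)\varphi_\sigma(g(y))$. Let $\widehat m_s(y)=\int e^{yu}m_s^*(du)$. In all three settings $h$ maps onto $\R$, and
\begin{equation}\label{PQ}
P_s(y)=v(y)\,\widehat m_s(h(y)),\qquad Q_s(y)=\lambda_se^{\eta^\top z}\,v(y)\,\widehat m_s(h(y)+\gamma).
\end{equation}
With $\rho=\widehat m_s/\widehat m_{s'}$, this gives
\[
\frac{P_s}{P_{s'}}=\rho(h),\qquad \frac{Q_s}{Q_{s'}}=\frac{\lambda_s}{\lambda_{s'}}\,\rho(h+\gamma).
\]
A translation does not change the supremum of $\rho$, which proves (\ref{formula}). The denominator is finite whenever $m_s\le Bm_{s'}$.

In case (ii), (\ref{m}) gives $m_{1,t}\le Bm_{0,t}$ if $\Lambda_1(t)\ge\Lambda_0(t)$, and $m_{0,t}\le Bm_{1,t}$ otherwise. Thus (\ref{formula}) applies in at least one order.

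In case (i), $m_{x,t}\le m_{x,t'}$ for $t'<t$, so (\ref{formula}) identifies $\lambda_x(t)/\lambda_x(t')$ in each arm. As $t'\downarrow0$, both $m_{0,t'}$ and $m_{1,t'}$ increase to $G$. By (\ref{PQ}) and monotone convergence, for any fixed $y$,
\[
e^{\beta(t)}=\lim_{t'\downarrow0}\ \frac{\lambda_1(t)}{\lambda_1(t')}\cdot\frac{Q_{1,t'}(y)}{Q_{0,t'}(y)}\cdot\frac{\lambda_0(t')}{\lambda_0(t)} .
\]
Each of the three factors is identified.\hfill$\square$

\medskip\noindent{\bf Remark 1.} Suppose the exposure is continuous, $X=\alpha W+U+\epsilon$, with $\alpha\ne0$ identified from the baseline population. Given $W=w$, the sub-density of $X$ at $x$ on $\{Y(t)=1\}$ is the density of $m_{x,t}*F$ at $x-\alpha w$. Hence $P_s$ and $Q_s$ are again observable if $F$ is normal, or if $F$ has a density, $\I=\R$ and the moment condition in (U) holds. The same proof gives (\ref{formula}) for almost every pair of exposure levels.

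\medskip\noindent{\bf Remark 2.} The additive form of $\zeta$ cannot simply be dropped. Suppose there are no covariates and no censoring, and let $V=e^{\gamma U}$. Given $(U,\epsilon)$, draw $V^*$ from the gamma law with shape $V$ and unit scale, and put $\Lambda_x^*=e^{\Lambda_x}-1$. Then $\E\{e^{-\Lambda^*_x(t)V^*}\mid U,\epsilon\}=e^{-\Lambda_x(t)V}$. The Cox model with frailty $V^*$ therefore generates the same data, with the same valid instrument, but its log hazard ratio is $\beta(t)+\Lambda_1(t)-\Lambda_0(t)$. This construction also applies to a trial with perfect compliance. In Theorem 1, it is the dependence of treatment choice on $U$ that supplies the information such a trial lacks.

\section{Proposed methodology}

We now work in setting (N), or in setting (U) with $\zeta$ bounded. Put
\[
d=\gamma\sigma^2\ \text{ in (N)},\qquad d=0\ \text{ in (U)},\qquad \theta=(d,\gamma,\eta).
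\]
In (U) the first coordinate is held at zero. We assume that $\theta$ is interior to a compact convex set $\Theta$.

Fix $t_0\in[0,\tau)$ and discard subjects who enter after $t_0$; this only redefines $L_x$. Choose a smooth $\chi\ge0$, not identically zero, with compact support in $\I$. In (U), take $\chi=1$ on the support of $\zeta$. For smooth $q$ with compact support in $\I$, define the weight
\[
\omega[q]=(1-2X)\,q'(W)/f(W|Z).
\]
For $a=(a_0,a_1)\in[-1,1]\times[-1,1]^p$ and a trial value $\theta'=(d',\gamma',\eta')$, let
\[
q_a(y)=\chi(y)e^{a_0y},\qquad r_{a,\theta'}(y)=q_a(y-d')\,e^{\gamma'(y-d')}.
\]
The idea is to weight failures and risk sets differently, and to choose $\theta'$ so that the resulting Breslow estimators agree for all $a$, up to a normalization.
\begin{enumerate}
\item[Step 1.] For $x=0,1$ and $t\in(t_0,\tau]$, compute
\begin{align*}
\hat D_x(t;a)&=n^{-1}\textstyle\sum_i\one(X_i=x)\,\omega_i[q_a]\,e^{a_1^\top Z_i}N_i(t),\\
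\hat R_x(t;a,\theta')&=n^{-1}\textstyle\sum_i\one(X_i=x)\,\omega_i[r_{a,\theta'}]\,e^{(a_1+\eta')^\top Z_i}Y_i(t),
\end{align*}
and $\hat A_x(t;a,\theta')=\int_{(t_0,t]}d\hat D_x/\hat R_x$.
\item[Step 2.] Put $\hat\kappa=1$ in (N). In (U), put
\[
\hat\kappa(a_0,\theta')=\frac{\sum_x\hat A_x(\tau;(a_0,0),\theta')}{\sum_x\hat A_x(\tau;0,\theta')}.
\]
Let $\hat\theta$ minimize over $\Theta$ the $L^2$ norm, in $(x,t,a)$, of
\[
\hat S(\theta')=\hat A_x(t;a,\theta')-\hat\kappa(a_0,\theta')\,\hat A_x(t;0,\theta').
\]
\item[Step 3.] Report $\hat\Lambda_x(t)=\hat A_x(t;0,\hat\theta)$. If the effect is constant, estimate it by $\hat\beta=\log\{\hat\Lambda_1(\tau)/\hat\Lambda_0(\tau)\}$.
\end{enumerate}
The estimators may be defined arbitrarily when a denominator is not positive, an event whose probability tends to zero.

Step 1 requires every $r_{a,\theta'}$ to be supported in $\I$. In (N), $\chi$ and $\Theta$ can be chosen to achieve this exactly when $|\I|>|d|$, where $|\I|$ is the length of $\I$. Otherwise we extrapolate. Let $p_0,p_1,\dots$ be the orthonormal polynomials for the weight $\chi$, and replace $r=r_{a,\theta'}$ in Step 1 by
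\begin{equation}\label{tilde}
\tilde r=\chi\sum_{j<k}p_j\int rp_j,\qquad k=\lceil 2\log n/\log\log n\rceil .
\end{equation}

\subsection{Asymptotic properties of the estimators}

We need the risk sets to change with time.
\begin{enumerate}
\item[$H_4$.] We have $\gamma\neq0$. In each arm $\PP\{Y_x(\tau)=1\}>0$, and $Z$ is not confined to a hyperplane on that event. For some $x$ and some $t_0<t_1<t_2\le\tau$, the measures $m_{x,t_1}(\cdot|z)$ and $m_{x,t_2}(\cdot|z)$ are non-zero and not proportional, for $z$ in a set of positive probability.
\end{enumerate}
The last requirement fails only if censoring exactly offsets the selection caused by mortality. By (\ref{m}), it holds if censoring does not depend on $U$ and $U$ is non-degenerate given $Z$ among those at risk. It holds under any censoring if $\gamma U$ is unbounded above given $Z$ among those at risk at $\tau$. No overlap between the arms is required.

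Let $c(a_0)=e^{\gamma^2\sigma^2/2}$ in (N), and $c(a_0)=M(a_0)/M(a_0+\gamma)$ in (U). Put $\bar\Lambda_x(t)=c(0)\{\Lambda_x(t)-\Lambda_x(t_0)\}$. The factor $c(0)$ is the same in both arms, so $d\bar\Lambda_1/d\bar\Lambda_0=e^{\beta(t)}$.

\medskip\noindent{\bf Theorem 2.} {\it Assume $H_1$--$H_4$.
\begin{enumerate}
\item[\rm(a)] If every $r_{a,\theta'}$ is supported in $\I$, then $\hat\theta$, $\hat\Lambda_0$ and $\hat\Lambda_1$ are asymptotically linear with bounded influence functions. The vector
\[
\sqrt n\,(\hat\theta-\theta,\ \hat\Lambda_0-\bar\Lambda_0,\ \hat\Lambda_1-\bar\Lambda_1)
\]
converges weakly, in the uniform norm on $[t_0,\tau]$, to a centered Gaussian limit. If $\beta(t)\equiv\beta$, then $\sqrt n(\hat\beta-\beta)$ is asymptotically normal with mean zero.
\item[\rm(b)] In setting {\rm(N)}, for any $\I$ and with the weights {\rm(\ref{tilde})}, the same errors are uniformly
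\[
O_P\bigl(n^{-1/2}\exp\{B\log n/\log\log n\}\bigr).
\]
\end{enumerate}}

The proof uses two lemmas. Define
\[
D_x(t;a)=\E\{q_a(\zeta)e^{a_1^\top Z}N_x(t)\},\qquad R_x(t;a,\theta')=\E\{r_{a,\theta'}(\zeta)e^{(a_1+\eta')^\top Z}Y_x(t)\}.
\]
Let $A,\kappa,S$ be built from $D,R$ as in Steps 1 and 2.

\medskip\noindent{\bf Lemma 1.} {\it If $q$ is smooth with compact support in $\I$, and $\xi$ is a bounded function of $(Z,L_x,T_x,C_x)$, then $\E\{\one(X=x)\omega[q]\xi\}=\E\{q(\zeta)\xi\}$. Moreover,
\begin{equation}\label{identity}
dD_x(t;a)=c(a_0)\,R_x(t;a,\theta)\,d\Lambda_x(t).
\end{equation}}

\noindent{\it Proof.} Integrate over $W$ given $(Z,\zeta,\xi)$. The result is $-\int_\zeta^\infty q'=q(\zeta)$ for $x=1$, and $\int_{-\infty}^\zeta q'=q(\zeta)$ for $x=0$.

By $H_2$ and (\ref{rate}), equation (\ref{identity}) follows from
\[
e^{\gamma u}\,\E q_a(u+\epsilon)=c(a_0)\,\E r_{a,\theta}(u+\epsilon).
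\]
In (U), both sides equal $M(a_0)e^{(a_0+\gamma)u}$ on the support of $U$. In (N), integrate against $q_a(y)\,dy$ the identity
\begin{equation}\label{shift}
e^{\gamma u}\varphi_\sigma(y-u)=e^{\gamma y+\gamma^2\sigma^2/2}\,\varphi_\sigma(y+d-u),
\end{equation}
which is obtained by completing the square.\hfill$\square$

\medskip\noindent{\bf Lemma 2.} {\it Let $m$ be a non-zero measure whose Laplace transform is finite on $\R$. Suppose $0\le\phi(u)\le\exp(-be^{\gamma u})$, with $\gamma\ne0$ and $\phi$ not $m$-almost everywhere constant. Put $\rho(y)=\int e^{yu}\phi\,dm/\int e^{yu}dm$. Then $\rho(\cdot+h)=\xi\rho$ is impossible for constants $h\neq0$ and $\xi>0$. In particular, $\log\rho$ is not affine.}

\medskip\noindent{\it Proof.} Suppose the relation holds. Since $0<\rho\le1$, iterating it in both directions gives $\xi=1$. We may take $\gamma>0$ and $h>0$.

If the support of $m$ is unbounded above, the probability measure proportional to $e^{yu}m(du)$ escapes to $+\infty$ as $y\to\infty$. Then $\rho(y)\to0$, which contradicts periodicity. Otherwise $e^{hu}$ is bounded on the support of $m$. The equalities $\rho(jh)=\rho(0)$, $j\ge0$, say that $e^{hu}$ has the same moments under $\phi m$ and under $\rho(0)m$. These measures therefore coincide, so $\phi$ is constant, again a contradiction.\hfill$\square$

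\medskip\noindent{\it Proof of Theorem 2.} The function $R$ is smooth in $(a,\theta')$ and left-continuous in $t$. It is non-increasing in $t>t_0$ and positive at $\tau$, so it is bounded away from zero. By (\ref{identity}),
\begin{equation}\label{A}
A_x(t;a,\theta')=c(a_0)\int_{t_0}^t\frac{R_x(t';a,\theta)}{R_x(t';a,\theta')}\,d\Lambda_x(t').
\end{equation}
Hence $S(\theta)=0$ and $A_x(t;0,\theta)=\bar\Lambda_x(t)$.

\smallskip
{\it The zero is unique.} Suppose $S(\theta')=0$. Differentiating (\ref{A}) in $t$ gives
\[
R_x(t;a,\theta')=\xi_x(t)\,\ell(a_0)\,R_x(t;a,\theta)
\]
for positive functions $\xi_x$ and $\ell$, where $\ell\equiv1$ in (N). Write
\[
P_{x,t}(y|z)=\int\varphi_\sigma(y-u)\,m_{x,t}(du|z)\ \text{ in (N)},\qquad P_{x,t}(y|z)=M(y)\int e^{yu}m_{x,t}(du|z)\ \text{ in (U)}.
\]
Then
\[
R_x(t;a,\theta')=\begin{cases}
\E\int\chi(y)\,e^{(a_0+\gamma')y+(a_1+\eta')^\top Z}P_{x,t}(y+d'|Z)\,dy&\text{in (N)},\\[2pt]
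\E\,e^{(a_1+\eta')^\top Z}P_{x,t}(a_0+\gamma'|Z)&\text{in (U)}.
\end{cases}
\]
These are Laplace transforms of compactly supported measures, in $a$ and in $a_1$ respectively. By uniqueness of such transforms, for almost every $z$ and all $y$ in an interval,
\begin{equation}\label{inv}
e^{(\eta'-\eta)^\top z}P_{x,t}(y+h'|z)=\xi_x(t)\,\ell_*(y)\,P_{x,t}(y+h|z).
\end{equation}
Here $(h,h',\ell_*(y))$ equals $(d,d',e^{(\gamma-\gamma')y})$ in (N) and $(\gamma,\gamma',\ell(y))$ in (U).

Take $x,t_1,t_2,z$ as in $H_4$, and put $\rho=P_{x,t_2}(\cdot|z)/P_{x,t_1}(\cdot|z)$. Nobody enters after $t_0$, so by (\ref{m}) this function has the form in Lemma 2. In (N), use the measure $e^{-u^2/2\sigma^2}m_{x,t_1}$ and rescale $y$ by $\sigma^2$. Dividing (\ref{inv}) at $t_2$ by (\ref{inv}) at $t_1$ shows that $\rho(y+h')/\rho(y+h)$ is constant on an interval. By analyticity it is constant on $\R$, and Lemma 2 gives $h'=h$.

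At $t=\tau$, (\ref{inv}) now reads $e^{(\eta'-\eta)^\top z}=\xi_x(\tau)\ell_*(y)$ among those at risk. Therefore $\eta'=\eta$ and, in (N), $\gamma'=\gamma$. Thus $\theta'=\theta$.

\smallskip
{\it The zero is simple.} Suppose the derivative of $S$ at $\theta$ in a direction $v$ vanishes. By (\ref{A}), $\partial_vR_x=\{\dot\xi_x(t)+\dot\ell(a_0)\}R_x$ for some functions $\dot\xi_x$ and $\dot\ell$, with $\dot\ell\equiv0$ in (N). The same inversion gives
\[
v_\eta^\top z+v_h\,\partial_y\log P_{x,t}(y+h|z)=\dot\xi_x(t)+\dot\ell_*(y),
\]
where $(v_h,\dot\ell_*(y))$ equals $(v_d,-v_\gamma y)$ in (N) and $(v_\gamma,\dot\ell(y))$ in (U). Subtracting the equations at $t_1$ and $t_2$ shows that $v_h(\log\rho)'$ is constant. Lemma 2 gives $v_h=0$, and the other coordinates of $v$ then vanish as before. By compactness,
\begin{equation}\label{sep}
\|S(\theta')\|\ge b\,|\theta'-\theta|\qquad\text{for all }\theta'\in\Theta .
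\end{equation}

\smallskip
{\it An error bound.} Let $\Delta$ be the supremum of $|\hat D-D|+|\hat R-R|$ over all arguments. Let $\mathcal V$ be the largest total variation in $t$ of $\hat R$. We have
\[
\hat A-A=\int\frac{d(\hat D-D)}{\hat R}+\int\Bigl(\frac1{\hat R}-\frac1R\Bigr)dD .
\]
Integrate the first term by parts. If $(1+\mathcal V)\Delta$ is small enough, this bounds both $\sup|\hat A-A|$ and $\sup\|\hat S-S\|$ by $B(1+\mathcal V)\Delta$. Since $\|\hat S(\hat\theta)\|\le\|\hat S(\theta)\|$, (\ref{sep}) gives $b|\hat\theta-\theta|\le2\sup\|\hat S-S\|$. As $A$ is Lipschitz in $\theta'$,
\begin{equation}\label{basic}
|\hat\theta-\theta|+\sup_{x,t}|\hat\Lambda_x(t)-\bar\Lambda_x(t)|\le B(1+\mathcal V)\Delta .
\end{equation}

\smallskip
{\it Part {\rm(a)}.} By Lemma 1, $\hat D$ and $\hat R$ are unbiased. Their summands, and the derivatives of these in $\theta'$, are products of bounded smooth parametric families with monotone indicator processes. They form Donsker classes with finite uniform entropy integrals \cite[Sections 2.5, 2.6 and 2.10]{vw}. Hence $\mathcal V\le B$ and $\Delta=O_P(n^{-1/2})$. Also, $\partial_{\theta'}\hat A$ and $\partial_{\theta'}\hat S$ converge uniformly in probability.

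At $\theta'=\theta$, uniformly in $(t,a)$,
\[
\hat A-A=\int\frac{d\hat D_x-c(a_0)\hat R_x\,d\Lambda_x}{R_x}+o_P(n^{-1/2}).
\]
To see this, note that the remainder is $\int(1/\hat R-1/R)\,d(\hat D-D)+O_P(n^{-1})$. The integrand tends uniformly to zero and has bounded variation. The process $\sqrt n(\hat D-D)$ is tight and asymptotically equicontinuous in $t$, uniformly in $a$. Approximating it by step functions on a fixed fine grid shows that the integral is $o_P(n^{-1/2})$.

The leading term above is a mean of bounded, centered, independent variables from a Donsker class. So is the leading term of $\hat S(\theta)$. Let $\dot S=\partial_{\theta'}S(\theta)$, whose Gram matrix $\Gamma$ is invertible because the zero is simple. The first-order condition for $\hat\theta$ gives
\[
\hat\theta-\theta=-\Gamma^{-1}\langle\dot S,\hat S(\theta)\rangle+o_P(n^{-1/2}).
\]
Finally, uniformly in $t$,
\[
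\hat\Lambda_x-\bar\Lambda_x=(\hat A_x-A_x)(\cdot\,;0,\theta)+\partial_{\theta'}A_x(\cdot\,;0,\theta)^\top(\hat\theta-\theta)+o_P(n^{-1/2}).
\]
This proves the joint limit. The statement about $\hat\beta$ follows by the delta method.

\smallskip
{\it Part {\rm(b)}.} Expansion in Legendre polynomials gives the following fact.
\begin{quote}
$(*)$ A polynomial of degree at most $k$, with bounded $L^2$ norm on a fixed interval, has all its coefficients bounded by $B^k$.
\end{quote}
It follows that $\tilde r$ and $\tilde r'$ are bounded by $B^k$, so $\mathcal V\le B^k$. Apply the uniform entropy bound to each of the $k$ terms in (\ref{tilde}). This shows that $\hat R$ is uniformly within $O_P(B^kn^{-1/2})$ of its mean.

By construction, $\int(\tilde r-r)\Pi=0$ for every polynomial $\Pi$ of degree less than $k$. Fourier inversion gives $\|\varphi_\sigma^{(k)}\|_\infty\le B^k\sqrt{k!}$. Taylor's theorem on a compact interval containing all the supports then yields
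\[
\sup_u\Bigl|\int(\tilde r-r)(y)\,\varphi_\sigma(y-u)\,dy\Bigr|\le B^k/\sqrt{k!}=n^{-1+o(1)}.
\]
By Lemma 1 and $H_2$, the bias of $\hat R$ is of at most this order. Thus $(1+\mathcal V)\Delta=O_P(B^kn^{-1/2})$, and (\ref{basic}) completes the proof.\hfill$\square$

\medskip\noindent{\bf Remark 3.} The bound (\ref{basic}) is deterministic. In case (a), apply it with sample means replaced by expectations under a second model that has the same $f$ and meets the same requirements on $\chi$ and $\Theta$. That model's parameter makes the criterion zero, so it is a minimizer. Hence its $\bar\Lambda_x$ differs from ours by at most $B$ times the total variation distance between the laws of one observation, once that distance is small. Together with the uniform entropy bound, this also shows that the root-$n$ rate is locally uniform.

\medskip\noindent{\bf Remark 4.} The density $f$ may be estimated in a smooth parametric family, from the baseline cohort or from a reference sample of comparable size. If that estimator is asymptotically linear, Taylor expansion of $1/f$ adds one linear term to $\hat D$ and $\hat R$. The rates and the Gaussian limit persist, with a modified covariance.

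\section{A sharp threshold for the range of the instrument}

By (\ref{shift}), failures observed at instrument values in $\I$ carry information about the risk set at values in $\I+d$. Theorem 2(a) uses the overlap of these intervals. We now show that no method attains the root-$n$ rate without it. This remains true if the effect is known to be constant, the cohort is followed from time zero, and $\gamma,\sigma,G,\lambda_0$ are known.

\medskip\noindent{\bf Theorem 3.} {\it Assume $H_1$--$H_3$ and {\rm(N)}, with no covariates and no delayed entry. Suppose that $f$ and $\lambda_1$ are bounded, that $U$ has a density bounded away from zero on some interval, and that $\E e^{2\gamma U}<\infty$. Suppose also that $C_1$ has a conditional hazard $\mu(t,u)$ bounded above and away from zero for $t\le\tau$.

If $|\I|\le|d|$, there are numbers $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$, and alternative models, with the following properties.
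\begin{enumerate}
\item[\rm(i)] The $n$th alternative replaces $\lambda_1$ by $(1-\delta_n)\lambda_1$ and changes the conditional law of $C_1$. Nothing else is changed.
\item[\rm(ii)] The total variation distance between samples of size $n$ from the original model and from the $n$th alternative tends to zero.
\end{enumerate}
If $|\I|<|d|$, we can take $\delta_n\ge n^{-1/2}\exp\{b\log n/\log\log n\}$ for large $n$.}

\medskip
The two log hazard ratios differ by at least $\delta_n$ at every time. Hence any estimator errs by at least $\delta_n/2$, with probability at least $1/2-o(1)$, under one of the two models.

\medskip\noindent{\it Proof.} Translating $U$ and $W$ together, we may assume that the density of $U$ is bounded below on a compact interval $J$ centered at zero. Let $m_t(u)$ be the density of $m_{1,t}$. It satisfies $\partial_tm_t=-(\lambda_1e^{\gamma u}+\mu)m_t$ and is bounded below on $[0,\tau]\times J$. Define
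\[
\K\nu(w)=\int\Phi_\sigma(w-u)\nu(u)\,du,\qquad \K_\gamma\nu=\K(e^{\gamma\,\cdot}\nu).
\]
Given $W=w$, the observations on $\{X=1\}$ have event density $\lambda_1\K_\gamma m_t$, censoring density
\begin{equation}\label{cens}
\K(\mu m_t)=-\partial_t\K m_t-\lambda_1\K_\gamma m_t,
\end{equation}
and mass $\K m_\tau$ at the end of follow-up. The three functions $\K_\gamma m_t$, $\K(\mu m_t)$ and $\K m_\tau$ are bounded below for $w\in\I$ and $t\le\tau$.

\smallskip
{\it A nearly invisible perturbation.} For each $k\ge1$ we construct functions $\nu_t$, supported in $J$ and absolutely continuous in $t$, such that
\begin{equation}\label{nu}
|\nu_t|+|\partial_t\nu_t|\le B^kk!,\qquad \|\K\nu_t\|+\|\K\partial_t\nu_t\|+\|\K_\gamma(\nu_t-m_t)\|\le e_k .
\end{equation}
The norms are those of $L^2(\I)$, and the bounds are uniform in $t$. Here $e_k\to0$, and $e_k\le Be^{-bk}$ if $|\I|<|d|$.

For smooth $\psi$ supported in $J$, put $\nu=\psi''+\gamma\psi'$ and $\Psi=\psi*\varphi_\sigma$. Note that $e^{\gamma u}\nu=(e^{\gamma u}\psi')'$. Integration by parts and (\ref{shift}) give
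\begin{equation}\label{local}
\K\nu(w)=\Psi'(w)+\gamma\Psi(w),\qquad \K_\gamma\nu(w)=e^{\gamma w+\gamma^2\sigma^2/2}\,\Psi'(w+d).
\end{equation}
The intervals $\I$ and $\I+d$ are disjoint. Let $\mathcal J$ be the union of their closures. Define a target $\Psi_t^*$ on $\mathcal J$ by $\Psi_t^*=0$ on $\I$ and
\[
(\Psi_t^*)'(w+d)=e^{-\gamma w-\gamma^2\sigma^2/2}\,\K_\gamma m_t(w),\qquad w\in\I,
\]
with $\Psi_t^*$ vanishing at the endpoint of $\I+d$ nearest to $\I$. By (\ref{local}), it suffices to approximate $\Psi_t^*$ and $\partial_t\Psi_t^*$ in the Sobolev space $H^1(\mathcal J)$.

For $w$ in a compact subset of $\mathbb C$, $\Phi_\sigma(w-u)$ is bounded uniformly in real $u$. Since $\E e^{2\gamma U}<\infty$, the functions $\Psi_t^*/\varphi_\sigma$ and $\partial_t\Psi_t^*/\varphi_\sigma$ are, on each interval, restrictions of entire functions that are locally bounded uniformly in $t$. If the two intervals touch, these functions are continuous at the common endpoint. They therefore form a relatively compact subset of $H^1(\mathcal J)$.

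Let $\Pi_t$ be the $H^1(\mathcal J)$ projection of $\Psi_t^*/\varphi_\sigma$ onto the polynomials of degree at most $k$. Polynomials are dense, so the approximation errors of $\Pi_t$ and $\partial_t\Pi_t$ tend to zero uniformly in $t$.

If $|\I|<|d|$, the errors are at most $Be^{-bk}$. This follows from the Bernstein--Walsh theorem \cite[Section 6.3]{ransford}: on a compact set with connected complement, functions that are holomorphic and bounded by one on a fixed neighborhood lie within $Be^{-bk}$ of polynomials of degree $k$. Apply it to two disjoint closed discs whose interiors contain the two closed intervals, and use Cauchy's estimate for the derivative.

Write $\Pi_t(y)=\sum_{j\le k}b_j(t)y^j$. By $(*)$, $|b_j|+|\partial_tb_j|\le B^k$. Fix a smooth non-negative bump function $\chi_J$ supported in $J$, with orthonormal polynomials $p_i$. Let $\mathcal L_t$ be the linear functional on polynomials with $\mathcal L_t(u^j)=j!\,\sigma^{2j}b_j(t)$ for $j\le k$, and $\mathcal L_t(u^j)=0$ for $j>k$. Set
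\[
\psi_t(u)=e^{u^2/2\sigma^2}\chi_J(u)\sum_{i<3k}\mathcal L_t(p_i)\,p_i(u).
\]
By $(*)$, $\psi_t$ and $\partial_t\psi_t$ have $C^2$ norm at most $B^kk!$. By orthonormality,
\[
\int u^je^{-u^2/2\sigma^2}\psi_t(u)\,du=\mathcal L_t(u^j)\qquad\text{for }j<3k.
\]
Now expand the exponential in $\varphi_\sigma(y-u)=\varphi_\sigma(y)e^{yu/\sigma^2}e^{-u^2/2\sigma^2}$. This gives
\[
\psi_t*\varphi_\sigma=\varphi_\sigma\cdot\bigl\{\Pi_t+O\bigl(B^kk!/(3k)!\bigr)\bigr\}\qquad\text{in }C^1(\mathcal J).
\]
The construction is linear, so the same holds for the time derivatives. Thus $\nu_t=\psi_t''+\gamma\psi_t'$ satisfies (\ref{nu}). Enlarging $e_k$ if necessary, we also assume $e_k\ge e^{-k}$.

\smallskip
{\it The alternative model.} Take
\[
k=\lfloor\log n/(4\log\log n)\rfloor,\qquad \delta=\delta_n=n^{-1/2}e_k^{-1/4},\qquad h(t)=\min(t/e_k,1).
\]
Put $\bar\nu_t=h(t)\nu_t/(1-\delta)$ and $\tilde m_t=m_t+\delta\bar\nu_t$, so that $\tilde m_0=m_0$. Define $\tilde\mu$ by
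\begin{align*}
\tilde\mu\,\tilde m_t&=-\partial_t\tilde m_t-(1-\delta)\lambda_1e^{\gamma u}\tilde m_t\\
&=(\mu+\delta\lambda_1e^{\gamma u})m_t-\delta\{\partial_t\bar\nu_t+(1-\delta)\lambda_1e^{\gamma u}\bar\nu_t\}.
\end{align*}
The terms involving $\delta\bar\nu$ vanish outside $J$. On $J$ they are bounded by $\delta B^kk!/e_k=n^{-1/4+o(1)}$. For large $n$, therefore, $\tilde m_t>0$ wherever $m_t>0$, and $\tilde\mu\ge0$. So $\tilde m_t$ is the at-risk density of a valid model with event hazard $(1-\delta)\lambda_1e^{\gamma u}$ and censoring hazard $\tilde\mu$.

\smallskip
{\it The distance between the models.} The law on $\{X=0\}$ is unchanged. On $\{X=1\}$, the event density changes by
\[
\delta\lambda_1\bigl\{h\,\K_\gamma(\nu_t-m_t)-(1-h)\K_\gamma m_t\bigr\}.
\]
Since $h=1$ outside $[0,e_k]$, (\ref{nu}) bounds the squared $L^2([0,\tau]\times\I)$ norm of the expression in braces by $Be_k$.

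By (\ref{cens}), the censoring density changes by the negative of this quantity, minus
\[
\frac{\delta}{1-\delta}\,\bigl(h'\,\K\nu_t+h\,\K\partial_t\nu_t\bigr).
\]
As $\int(h')^2=1/e_k$, the last display has squared norm at most $B\delta^2e_k$. The terminal mass changes by $\delta\K\bar\nu_\tau$, whose squared norm is at most $B\delta^2e_k^2$.

The lower bounds noted after (\ref{cens}) now show that the chi-squared divergence for one observation is at most $B\delta^2e_k=Be_k^{1/2}/n$. For $n$ observations it is at most $\exp(Be_k^{1/2})-1\to0$, which proves (ii). Finally, $\sqrt n\,\delta_n=e_k^{-1/4}\to\infty$. When $|\I|<|d|$, this quantity is at least $\exp\{b\log n/\log\log n\}$ for large $n$.\hfill$\square$

\medskip\noindent{\bf Corollary.} {\it At any model with a constant effect that satisfies $H_4$ and the standing assumptions of Theorem 3, $\beta$ can be estimated locally uniformly at the rate $n^{-1/2}$ if and only if
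\begin{equation}\label{threshold}
|\I|/\sigma>|\gamma|\,\sigma .
\end{equation}
If the reverse inequality is strict, the optimal rate is $n^{-1/2}\exp(b_n\log n/\log\log n)$, with $b_n$ bounded away from zero and infinity.}

\medskip\noindent{\it Proof.} Condition (\ref{threshold}) says that $|\I|>|d|$. The upper bounds are Theorem 2 and Remark 3. The argument of that remark also gives local uniformity in case (b), since the bias bound there depends only on $\sigma$. The lower bounds are Theorem 3.\hfill$\square$

\medskip\noindent{\bf Remark 5.} In the parametrization (\ref{repar}), condition (\ref{threshold}) reads
\[
\frac{\alpha_W|\I|}{\operatorname{sd}(\epsilon^\circ)}>\operatorname{sd}\Bigl(\frac{\beta_U}{\alpha_U}\,\epsilon^\circ\Bigr).
\]
The left side is the range of the instrument on the probit scale, conditional on the confounder. The right side is the standard deviation of the logarithm of the induced frailty $\exp(-\beta_U\epsilon^\circ/\alpha_U)$ in \cite{source}.

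\section{Discussion}

The first-stage noise that induces a frailty has a useful property: mortality, dropout and delayed entry do not act on it once treatment and confounder are given. A continuous instrument can therefore correct for all of them together with confounding. It also separates a waning effect from the depletion of frail subjects, which a trial with perfect compliance cannot do. The size of the induced frailty determines how much range the instrument needs. A shorter range costs a factor that grows more slowly than any power of $n$, but that factor cannot be avoided.

The assumptions are substantive. One latent index must carry all the unmeasured heterogeneity in the hazard, and it must enter treatment choice additively with independent noise. Remark 2 shows that some restriction of this kind is necessary. The instrument and the noise may affect entry and censoring only through the treatment, whereas the censoring condition in \cite{source} allows direct dependence on the instrument. The population law of the instrument must be known or estimable.

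Several questions remain open. We have identification but no estimator in setting (G), and no rate in setting (U) when $\zeta$ is unbounded. The estimator is not claimed to be efficient, and its limit theory is not uniform as $\gamma\to0$. The constant in the exponent below the threshold, and the exact rate at the threshold, are undetermined. Finally, the results are asymptotic. The weights involve derivatives and may be quite variable, so finite-sample behavior should be studied before the method is applied.

\end{document}
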